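# On Query-efficient Planning against Randomized Policies with Linearly Realizable State-values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local planning in Markov decision processes with horizon $H$, a simulator and $d$ state features. For a fixed number of actions, the TensorPlan algorithm of Weisz et al. (2021a) uses polynomially many queries to compete with every *deterministic* policy whose value function is linear in the features. We ask what happens when the competing policy may randomize.

In general the problem becomes intractable. It takes $\exp(\Omega(\min\{d,H\}))$ queries in deterministic MDPs with two actions, even if the competitor tosses at most one coin per episode and the bias of that coin is a clipped linear function of the features.

Our main result is that the lower bound disappears when clipping is replaced by the logistic function. Suboptimality $\delta$ is then achievable with $\exp(O(\log^2(dHBW/\delta)))$ queries, where $B$ and $W$ bound the value and policy parameters. With two actions, this covers every log-linear policy whose value function is linear. Nothing is assumed about other policies or about the dynamics. The proof replaces the product of temporal differences behind TensorPlan by a polynomial built from Hermite's approximants to the exponential function. We also show that the same quasi-polynomial rate is necessary and sufficient when the competitor's coins have biases $2^{-j}$.

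## 1 Introduction

A planner with a simulator can choose good actions in a Markov decision process (MDP) at a query cost independent of the number of states. Without further structure, this cost is exponential in the horizon (Kearns et al., 2002). Features that represent value functions are the usual remedy, and one would like to ask as little of them as possible.

Weisz et al. (2021a) showed that, with few actions, a single linear value function is enough, and it need not be the optimal one. Their planner, TensorPlan, comes within $\delta$ of the best deterministic policy whose state-value function is linear in the features. It uses $\mathrm{poly}((dH/\delta)^A,B)$ queries, where $A$ is the number of actions and $B$ bounds the norm of the value parameter.

Determinism enters their proof at one point. At each state, the action of a deterministic competitor has zero temporal difference (TD) error. The product of the $A$ TD errors therefore vanishes, which is a linear constraint on a tensor power of the parameter. For a randomized competitor, only an unknown average of the TD errors vanishes. Many policies that one would like to compete with, such as softmax policies, do randomize. This leads to our question:

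> *Can a planner compete with a randomized policy, knowing only that its state-value function is linear, and how does the answer depend on the way the policy randomizes?*

The table gives our answers for two actions. Here $W$ bounds the norm of the policy parameters, $\Lambda=AdHBW/\delta$, and lower bounds in terms of $\Lambda$ refer to the worst choice of parameters.

| Action probabilities available to the competitor | Query complexity | Source |
|---|---|---|
| $0$ and $1$ | $\Lambda^{O(1)}$ | TensorPlan |
| $k$ equally spaced values | $\Lambda^{\Theta(k)}$ | Theorem 3.2, TensorPlan |
| $2^{-j}$ and $1-2^{-j}$, for all $j\ge0$ | $\exp(\Theta(\log^2\Lambda))$ | Theorems 3.2 and 4.1 |
| $0$, $1$, or the logistic function of a linear score | $\exp(O(\log^2\Lambda))$ | Theorem 4.1 |
| $0$, $1$, or a clipped linear score | $\exp(\Omega(\min\{d,H\}))$ | Theorem 3.1 |

By the last row, no planner can extend the guarantee of TensorPlan to all randomized policies. The last two rows concern policy classes with the same parameters, whose links can be made uniformly as close as we like. Their query complexities are nevertheless far apart.

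The upper bound for the logistic link must therefore use an exact property of the exponential function. We use a classical one: polynomials of degree $m$ in each of $x$ and $e^x$ can be as small as $e^{-m^2}$ on a long interval. Tensorizing such a polynomial produces dimension $d^{O(m)}$, so the accuracy overtakes the dimension once $m$ is logarithmic. A sign property of these polynomials keeps them large wherever a candidate value function promises more than any action delivers.

Theorem 4.1 holds for any fixed number of actions, provided that the competitor mixes at most two of them at each state. For softmax policies with full support on arbitrarily many actions, Theorem 4.3 gives a bound that is polynomial in $A$ but exponential in $W$.

Section 2 defines the problem. Section 3 states the lower bounds, and Section 4 presents the planner and its guarantees. Related work is in Section 5 and open problems are in Section 6. The appendices contain complete proofs.

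## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. An MDP has a measurable state space $\mathcal S$, actions $[A]$ with $A\ge2$, and horizon $H$. Taking action $a$ in state $s$ yields a reward in $[0,1]$ with mean $r_{sa}$, and a next state with law $P_{sa}$. A memoryless policy $\pi$ takes action $a$ at stage $h$ and state $s$ with probability $\pi_h(a|s)$. Its value function satisfies $v^\pi_{H+1}=0$ and

$$v_h^\pi(s)=\sum_a\pi_h(a|s)\big(r_{sa}+P_{sa}v^\pi_{h+1}\big).\tag{1}$$

Throughout, $B,W\ge1$ and $0<\delta\le1$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Featurized MDPs and randomized competitors

A *featurized MDP* comes with maps $\phi_h:\mathcal S\to\mathbb R^d$ such that $\|\phi_h(s)\|\le1$ and $\phi_{H+1}=0$. Following Weisz et al. (2021a), a policy $\pi$ is *$B$-boundedly $v$-linearly realizable with misspecification $\eta$* if some $\theta$ with $\|\theta\|\le B$ satisfies

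$$|v_h^\pi(s)-\langle\phi_h(s),\theta\rangle|\le\eta\qquad\text{for all }h\in[H],\ s\in\mathcal S.$$

**Definition 2.1 (Menus).** A *menu* $K$ assigns to every vector of logits $\ell\in\mathbb R^A$ a set $K(\ell)$ of distributions over $[A]$. The class $\Pi(K,W)$ consists of the memoryless policies $\pi$ for which there are $w_1,\dots,w_A\in\mathbb R^d$, each of norm at most $W$, with

$$\pi_h(\cdot|s)\in K\big((\langle\phi_h(s),w_a\rangle)_{a\in[A]}\big)\qquad\text{for all }h,s.$$

The planner knows the menu. It knows neither the weights nor the competitor's selection from the menu, which may vary arbitrarily with $h$ and $s$. Separate policy features can be handled by appending them to $\phi$ and rescaling. When $K$ does not depend on $\ell$, we set $W=1$.

Let $e_a$ be the point mass on action $a$. We use the following menus.

- **Deterministic.** $K_{\rm det}=\{e_1,\dots,e_A\}$. This is the setting of TensorPlan.
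- **One coin with link $\sigma:\mathbb R\to[0,1]$.**
$$K_\sigma(\ell)=K_{\rm det}\cup\big\{\sigma(\ell_a-\ell_b)e_a+(1-\sigma(\ell_a-\ell_b))e_b:\ a\ne b\big\}.$$
 We write $K_{\rm log}$ for the logistic link $\sigma(t)=1/(1+e^{-t})$.
- **Dyadic.** $K_{\rm dy}=\{2^{-j}e_a+(1-2^{-j})e_b:\ a\neq b,\ j=0,1,2,\dots\}$.
- **Softmax.** $K_{\rm soft}(\ell)$ contains only the distribution proportional to $(e^{\ell_a})_a$.

The class $\Pi(K_{\rm log},W)$ contains all deterministic memoryless policies. For $A=2$ it also contains $\Pi(K_{\rm soft},W)$.

### 2.2 Local planning

We use the protocol of Weisz et al. (2021a) with an exact simulator. At stages $h=1,\dots,H$ of an episode, the planner receives the current state and its features, and must return an action. Before doing so it may make queries $(s,h',a)$ at any states $s$ it has seen. A query returns a fresh reward $R$, a next state $S'$ and the features $\phi_{h'+1}(S')$. The planner keeps its memory during the episode. Its *query cost* is the worst-case number of queries in an episode.

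**Definition 2.2 (Sound planner).** A planner is *$(\delta,B)$-sound against $\Pi(K,W)$ with misspecification $\eta$* if, in every featurized MDP and from every initial state $s_0$, its expected total reward is at least $v_1^\pi(s_0)-\delta$ for every $\pi\in\Pi(K,W)$ that is $B$-boundedly $v$-linearly realizable with misspecification $\eta$. When $\eta$ is not mentioned, it is zero.

**Further notation.** We write $\bar\theta=(1,\theta)$ and $Y=2B+1$. The *TD vector* of an action is

$$\Delta_h(s,a)=\big(r_{sa},\ P_{sa}\phi_{h+1}-\phi_h(s)\big)\in\mathbb R^{d+1},$$

and $\langle\Delta_h(s,a),\bar\theta\rangle$ is its *TD error* under $\theta$. The entrywise product of matrices is $M\circ M'$. Its rank is at most the product of the two ranks.

## 3 Exponential query complexity against randomized policies

Our first result shows that a link with an affine piece makes planning intractable, even without misspecification.

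**Theorem 3.1.** *Let $A=2$, $d,H\ge2$ and $0<\kappa\le2$. Let $\sigma$ be any link with $\sigma(t)=\frac12+\frac t4$ for $|t|\le\kappa$. Every planner that is $(\frac18,2)$-sound against $\Pi(K_\sigma,6)$ has query cost at least*

$$\frac14\exp\Big(\frac{\kappa^2(\min\{d,H\}-1)}{32}\Big)-1.$$

*The hard MDPs have deterministic rewards and transitions. The competitor is optimal from the initial state and randomizes at most once along any trajectory.*

The choice $\kappa=2$ covers the clipped linear link. The theorem also covers the link that equals the logistic function outside $[-\kappa,\kappa]$, and this link is within $\kappa^3/48$ of the logistic function everywhere.

*Proof sketch.* The agent writes a binary string $x$, one bit per stage, and the competitor tries to write a hidden string $z$. Let the competitor's value at a complete string be the fraction of bits on which $x$ and $z$ agree. This is linear in $z$. Paying that amount as a reward would reveal $z$. Instead, whenever the fraction is close to $1/2$, the two final actions pay $1/4$ and $3/4$, and the competitor's coin produces the required average. The information about $z$ then sits in a coin that the planner never sees. Only an exponentially small fraction of the strings reveal anything. The details are in Appendix A. ∎

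A fixed menu of $k$ distributions can be handled by treating each distribution as an action and running TensorPlan, at cost $\mathrm{poly}((dH/\delta)^k,B)$. The next theorem shows that an exponent linear in $k$ is necessary even with two actions. It also gives a superpolynomial lower bound for dyadic coins.

**Theorem 3.2.** *Let $A=2$ and let $\nu\ge1$ be an integer.*

*(i) For $k\ge2$, let $K_k$ be the menu with action probabilities $0,\frac1{k-1},\dots,1$. If $d=k2^\nu$ and $H=k\nu+1$, every planner that is $(\frac1{2k},2^{\nu/2})$-sound against $\Pi(K_k,1)$ has query cost at least $\frac12(d/k)^k-1$.*

*(ii) If $d=(\nu^2+1)4^\nu$ and $H=\nu^2+1$, every planner that is $(\frac14,\nu+1)$-sound against $\Pi(K_{\rm dy},1)$ has query cost at least $2^{\nu^2-1}-1$.*

In part (ii) we have $\log\Lambda=\Theta(\nu)$, so the bound grows as $\exp(\Omega(\log^2\Lambda))$.

## 4 Quasi-polynomial planning against logistic policies

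Our planner follows the optimistic generate-and-test scheme of TensorPlan. A hypothesis consists of a value parameter $\theta$ and policy weights $w_1,\dots,w_A$. The planner selects the surviving hypothesis that promises the most at the initial state, and rolls out the policy that is greedy for its $\theta$.

Suppose that every visited state has an action whose TD error is nearly nonnegative. Then a telescoping sum shows that the promise is nearly kept. Otherwise the planner has found a *failure*: a state at which all TD errors are noticeably negative. It stores this state, and keeps only the hypotheses that satisfy (1) there for some distribution on their menu.

The difficulty is to bound the number of failures. Consider two actions with TD errors $y,y'$ and logit difference $x$. All three quantities are affine in the hypothesis. For a logistic coin, (1) reads

$$y'=-e^xy.$$

No nonzero polynomial in $(x,y,y')$ vanishes on this surface, so exact tensorization is unavailable. Rounding the coin to a grid cannot help either, since that argument would apply equally to the links of Theorem 3.1.

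We use an approximate identity instead. For odd $m\ge3$ there are polynomials $q_0,\dots,q_m$ of degree less than $m$ such that

$$\Big|\sum_{j=0}^m(-1)^jq_j(x)e^{jx}\Big|\le e^{-m^2}\qquad\text{for }|x|\le m/10.$$

They are nonnegative on the whole real line, and one of them is everywhere at least one. Now let

$$Q(x,y,y')=\sum_{j=0}^mq_j(x)\,y^{m-j}(y')^j.$$

This polynomial is tiny on the surface above when $|x|\le m/10$. At a failure, $y$ and $y'$ have the same sign, so its terms cannot cancel. When $|x|>m/10$ the coin is almost deterministic, and the factor $(yy')^m$ is tiny on the surface instead. This is why large weights cost so little.

The resulting test is linear in a tensor power of the hypothesis, of dimension $d^{O(m)}$ for fixed $A$. It separates consistent hypotheses from failing ones by a factor $e^{\Omega(m^2)}/(m\Lambda)^{O(m)}$. For $m$ of order $\log\Lambda$ this factor exceeds the square of the dimension, and a rank argument bounds the number of failures. The polynomial appears only in the analysis.

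### 4.1 The MenuPlan algorithm

The routine ApproxTD$(s,h)$ is taken from Weisz et al. (2021a). For each action $a$ it makes $n_2$ queries at $(s,h,a)$ and computes the average $\hat\Delta_a$ of the vectors $(R,\phi_{h+1}(S')-\phi_h(s))$. We let it return $(\phi_h(s),\hat\Delta_1,\dots,\hat\Delta_A)$.

A *record* is any tuple $\omega=(g,\hat\Delta_1,\dots,\hat\Delta_A)$ with $\|g\|\le1$ and $\hat\Delta_a\in[0,1]\times\{u\in\mathbb R^d:\|u\|\le2\}$. Every output of ApproxTD is a record. A *hypothesis* is a tuple $\xi=(\theta,w_1,\dots,w_A)$ with $\|\theta\|\le B$ and $\|w_a\|\le W$. A record and a hypothesis determine normalized TD errors and logits

$$y_a=\langle\hat\Delta_a,\bar\theta\rangle/Y\in[-1,1],\qquad \ell_a=\langle g,w_a\rangle\in[-W,W].\tag{2}$$

Let $\varepsilon=\delta/(6HY)$, and let $\rho\in(0,\varepsilon]$ be a tolerance. We say that

- $\xi$ *fails at* $\omega$ if $y_a<-\varepsilon$ for all $a$;
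- $\xi$ is *consistent with* $\omega$ if $|\sum_ap_ay_a|\le\rho$ for some $p\in K(\ell)$.

For a list $X$ of records, $\mathrm{Sol}(X)$ is the set of hypotheses consistent with all of them. It is compact for the menus $K_{\rm log}$, $K_{\rm dy}$ and $K_{\rm soft}$.

**Algorithm 1: MenuPlan.GetAction$(s,h)$**

1. If $h=1$, set $\theta^+\leftarrow$ Init$(s)$.
2. Call ApproxTD$(s,h)$ and return the smallest action maximizing $\langle\hat\Delta_a,(1,\theta^+)\rangle$.

**Algorithm 2: MenuPlan.Init$(s_0)$**

1. Let $X$ be the empty list.
2. If $\mathrm{Sol}(X)$ is empty, return $0$. Otherwise choose $\xi=(\theta,w_1,\dots,w_A)\in\mathrm{Sol}(X)$ maximizing $\langle\phi_1(s_0),\theta\rangle$.
3. Simulate $n_1$ episodes from $s_0$. At each visited state $s$ and stage $h$:
   - set $\omega\leftarrow$ ApproxTD$(s,h)$;
   - if $\xi$ fails at $\omega$, append $\omega$ to $X$ and go to line 2;
   - otherwise advance with one fresh query, using the smallest action that maximizes $\langle\hat\Delta_a,\bar\theta\rangle$.
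4. Return $\theta$.

The values of $\rho$, $n_1$ and $n_2$ are given in Appendix B.

**Theorem 4.1.** *Let $K$ be $K_{\rm log}$ or $K_{\rm dy}$, and let $\Lambda=AdHBW/\delta$. There are an absolute constant $C$ and values of $\rho,n_1,n_2$ such that MenuPlan is $(\delta,B)$-sound against $\Pi(K,W)$ with any misspecification $\eta\le\exp(-CA^4\log^2\Lambda)$, and has query cost at most*

$$\exp\big(CA^4\log^2\Lambda\big).$$

*Proof sketch.* With high probability, the competitor's own hypothesis is never discarded (Lemma B.2). The polynomial described above bounds the number of failures (Lemmas B.3–B.5). A hypothesis that passes all $n_1$ episodes is unlikely to overstate the value of its greedy policy by more than $\delta/2$ (Lemma B.6). Optimism then gives the result. ∎

By Theorem 3.2(ii), the order $\log^2\Lambda$ in the exponent is optimal for the dyadic menu.

The logits need not come from features. For $\beta>0$, backward induction defines a unique *Boltzmann policy* $\pi^\beta$ by

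$$\pi^\beta_h(a|s)\ \propto\ \exp\big(\beta(r_{sa}+P_{sa}v^{\pi^\beta}_{h+1})\big).$$

Its action-values need not be linear even when its state-values are.

**Corollary 4.2.** *Let $A=2$ and let $\beta>0$ be known. There is a planner with query cost $\exp(O(\log^2(dHB(2+\beta)/\delta)))$ whose expected total reward is at least $v_1^{\pi^\beta}(s_0)-\delta$ whenever $\pi^\beta$ is $B$-boundedly $v$-linearly realizable with $\eta=0$.*

### 4.2 Softmax policies with many actions

For competitors that mix all actions, the same planner has a different guarantee. It has no exponential dependence on $A$, and it is quasi-polynomial when $W$ is polylogarithmic. The proof is in Appendix D.

**Theorem 4.3.** *There are an absolute constant $C$ and values of $\rho,n_1,n_2$ such that, with*

$$N=A^C(d+1)^{C(W+\log(HB/\delta))},$$

*MenuPlan is $(\delta,B)$-sound against $\Pi(K_{\rm soft},W)$ with any misspecification $\eta\le1/N$, and has query cost at most $N$.*

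## 5 Related work

**Planning with one linear value function.** The benchmark, the protocol, the optimistic testing scheme and the idea of tensorizing a consistency condition are due to Weisz et al. (2021a). Weisz et al. (2021b) proved an exponential lower bound under linear optimal action-values, using exponentially many actions. Weisz et al. (2022) proved a bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ under linear optimal state-values, using $\min\{d^{1/4},H^{1/2}\}$ actions. Their instances, like ours, hide a vertex of a hypercube. With two actions, TensorPlan rules out such a bound for deterministic competitors, so the hardness in Theorem 3.1 is caused by randomization. Amortila et al. (2022) compete with a linearly realizable expert at a cost polynomial in $A$. Their expert is deterministic and can be asked for its action. We know of no earlier bounds for an unobserved randomized competitor under realizability of its value function alone.

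**Stronger assumptions.** Randomization causes no difficulty when the features represent the action-values of all policies, since one can then compete with the optimum (Lattimore et al., 2020; Yin et al., 2022). Other positive results assume low Bellman rank (Jiang et al., 2017) or coverability (Mhammedi et al., 2024). Lin et al. (2026) study log-linear policies in linear MDPs. None of these conditions is assumed here.

**Techniques.** Our failure sequences are a form of the eluder sequences of Russo and Van Roy (2013). Their bound for generalized linear models does not apply, because our link is multiplied by other unknown linear functions. Hiding a linear function behind a flat reward is familiar from lower bounds for ReLU models (Dong et al., 2021; Li et al., 2022). The instances in Theorem 3.2 use classical families with few intersection sizes or rank distances (Ray-Chaudhuri and Wilson, 1975; Delsarte, 1978). Rank arguments for nearly diagonal matrices are surveyed by Alon (2009).

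The polynomials of Lemma B.3 are the type I Hermite–Padé approximants of Hermite (1893), which Mahler (1932) used in transcendence theory. We claim no novelty for them, and prove the properties we need for completeness. Their use to separate consistent from failing value functions appears to be new. The truncation in Appendix D resembles information-gain bounds for smooth kernels (Srinivas et al., 2010).

## 6 Conclusions and discussion

A linear value function does not by itself let a planner match the policy it belongs to. One hidden coin can carry all the information about the parameter. What matters is the set of coins available to the competitor. Finite menus have polynomial complexity, dyadic coins have quasi-polynomial complexity, logistic coins have at most quasi-polynomial complexity, and clipped linear coins require exponentially many queries.

Two questions remain open. First, we have no superpolynomial lower bound for the logistic link, so a polynomial bound is not excluded. Second, we do not know whether the logarithmic dependence on $W$ in Theorem 4.1 extends to softmax policies that mix three or more actions at a state. A multivariate form of Lemma B.3 that keeps its positivity would be a natural route.

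Our bounds concern queries only. The optimistic step is a nonconvex problem, and planning with linear optimal values is computationally hard under standard assumptions (Kane et al., 2022).

## Appendix A. Proofs of Theorems 3.1 and 3.2

All three bounds come from one construction. Label the actions $0$ and $1$. Fix

- integers $n\ge1$ and $H\ge n+1$;
- a function $f:\{0,1\}^n\to[0,1]$ with $f(0^n)=1$;
- numbers $0\le\alpha_0<\alpha_1<1$ and a set $J\subseteq[\alpha_0,\alpha_1]$.

Let $\mu$ be the fraction of strings $u\in\{0,1\}^n$ with $f(u)\notin J$. For $z\in\{0,1\}^n$ and a string $x$ of length $|x|=i\le n$, put

$$f_z(x)=f\big((x\oplus z_{1:i})\,0^{n-i}\big).$$

**The MDP $\mathcal M_z$.** The states are the binary strings of length at most $n$ and an absorbing state $\bot$ with zero reward. The initial state is the empty string. At a string shorter than $n$, each action appends itself to the string and pays zero.

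Strings of length $n$ are *leaves*, and both actions lead from a leaf to $\bot$. A leaf $x$ is *ordinary* if $f_z(x)\in J$, and then action $a$ pays $\alpha_a$. Otherwise it is *exposed*, and both actions pay $f_z(x)$.

**The competitor $\pi_z$.** At a string of length $i<n$ it plays $z_{i+1}$. At an ordinary leaf it plays $1$ with probability

$$\frac{f_z(x)-\alpha_0}{\alpha_1-\alpha_0}.\tag{3}$$

At exposed leaves and at $\bot$ it plays $1$. Its expected reward at every leaf $x$ is therefore $f_z(x)$.

**The features.** In each application we give vectors in $\mathbb R^d$ such that

$$\|\phi(x)\|\le1,\qquad\|\theta_z\|\le B,\qquad\langle\phi(x),\theta_z\rangle=f_z(x)\quad\text{for all }x,z.\tag{4}$$

We then set $\phi_h(x)=\phi(x)\,\mathbb I\{h+n-|x|\le H\}$ and $\phi_h(\bot)=0$. These features do not depend on $z$.

**Lemma A.1.** *Suppose that (4) holds and that $\pi_z\in\Pi(K,W)$ for every $z$. Then every planner that is $(\frac{1-\alpha_1}2,B)$-sound against $\Pi(K,W)$ has query cost at least $\frac1{2\mu}-1$.*

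*Proof.* Started at stage $h$ from a string $x$ of length $i$, the policy $\pi_z$ reaches the leaf $xz_{i+1:n}$ at stage $h+n-i$. If this stage is at most $H$, it collects $f_z(xz_{i+1:n})=f_z(x)$ in expectation. Otherwise it collects nothing. Hence $v_h^{\pi_z}=\langle\phi_h,\theta_z\rangle$ at all states and stages. The value at the initial state is $1$, which is optimal.

Let $\mathcal M_\varnothing$ have the same transitions and features, with every leaf ordinary. Take a planner with query cost $N$ and fix its internal randomness. In $\mathcal M_\varnothing$ it takes an action, in a query or in the actual episode, at no more than $N+1$ leaves, and it earns at most $\alpha_1$.

Draw $z$ uniformly and independently. Each fixed leaf is exposed in $\mathcal M_z$ with probability $\mu$. So with probability at least $1-(N+1)\mu$ none of these leaves is exposed, and the runs in $\mathcal M_z$ and $\mathcal M_\varnothing$ coincide. The total reward never exceeds one, so its average over $z$ and the internal randomness is at most

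$$\alpha_1+(1-\alpha_1)(N+1)\mu.$$

Soundness requires this average to be at least $\alpha_1+(1-\alpha_1)/2$. Thus $(N+1)\mu\ge1/2$. ∎

**Proof of Theorem 3.1.** Take $n=\min\{d,H\}-1$, and let $f(u)$ be the fraction of zeros in $u$. Let $\alpha_0=\frac14$, $\alpha_1=\frac34$ and $J=[\frac12-\frac\kappa8,\frac12+\frac\kappa8]$. Hoeffding's inequality gives $\mu\le2e^{-n\kappa^2/32}$.

For $|x|=i$ we have

$$f_z(x)=1-\frac i{2n}+\frac1{2n}\sum_{j\le i}(-1)^{x_j+z_j}.$$

So (4) holds with $B=2$ for the following vectors, padded with zeros to dimension $d$:

$$\phi(x)=\frac1{\sqrt2}\Big(1-\frac i{2n},\frac{(-1)^{x_1}}{\sqrt n},\dots,\frac{(-1)^{x_i}}{\sqrt n}\Big),\qquad
\theta_z=\sqrt2\Big(1,\frac{(-1)^{z_1}}{2\sqrt n},\dots,\frac{(-1)^{z_n}}{2\sqrt n}\Big).$$

Let $w_0=0$ and $w_1=4\sqrt{2/n}\,(0,(-1)^{z_1},\dots,(-1)^{z_n})$, padded in the same way. Then $\|w_1\|=4\sqrt2<6$. At a leaf $x$, the logit difference is $t=\langle\phi(x),w_1\rangle=8(f_z(x)-\frac12)$. If the leaf is ordinary, then $|t|\le\kappa$ and (3) equals $\frac12+\frac t4=\sigma(t)$. Elsewhere $\pi_z$ is deterministic. Hence $\pi_z\in\Pi(K_\sigma,6)$, and Lemma A.1 applies. ∎

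**Proof of Theorem 3.2(i).** Take $n=k\nu$ and split the positions into $k$ blocks of length $\nu$. Let $f(u)$ be the fraction of blocks on which $u$ vanishes. Let $\alpha_0=0$, $\alpha_1=1-1/k$ and $J=[0,\alpha_1]$. Then $\mu=2^{-k\nu}=(k/d)^k$, and (3) is a multiple of $1/(k-1)$.

Index the coordinates by $(j,c)\in[k]\times\{0,1\}^\nu$. Let $\phi(x)_{j,c}=d^{-1/2}$ if $c$ agrees with $x$ on all positions of block $j$ that $x$ has filled, and zero otherwise. Let $(\theta_z)_{j,c}=\sqrt d/k$ if $c$ is block $j$ of $z$, and zero otherwise. Then (4) holds with $B=\sqrt{d/k}=2^{\nu/2}$, and Lemma A.1 applies. ∎

**Proof of Theorem 3.2(ii).** Take $n=\nu^2$. For a string $x$, let $[x]$ be the $\nu\times\nu$ matrix over $\mathbb F_2$ obtained by padding $x$ with zeros. Let

$$f(u)=2^{-\operatorname{rank}[u]}=4^{-\nu}\sum_{c,c'\in\mathbb F_2^\nu}(-1)^{c^\top[u]c'}.$$

The equality holds because averaging over $c$ leaves the indicator of $[u]c'=0$. Let $\alpha_0=0$, $\alpha_1=\frac12$ and $J=[0,\frac12]$. Then $\mu=2^{-\nu^2}$, and (3) has the form $2^{-j}$ with $j\ge0$.

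Index the coordinates by $(i,c,c')$ with $0\le i\le n$, and put

$$\phi(x)_{i,c,c'}=\mathbb I\{i=|x|\}\,2^{-\nu}(-1)^{c^\top[x]c'},\qquad(\theta_z)_{i,c,c'}=2^{-\nu}(-1)^{c^\top[z_{1:i}]c'}.$$

Then $\|\phi(x)\|=1$, $\|\theta_z\|=\sqrt{\nu^2+1}\le\nu+1$, and the inner product is $f_z(x)$. Lemma A.1 applies. ∎

## Appendix B. Proof of Theorem 4.1

A *failure sequence* is a sequence $(\xi_t,\omega_t)_{t\le N}$ of hypotheses and records in which $\xi_t$ fails at $\omega_t$ for every $t$, and $\xi_u$ is consistent with $\omega_t$ whenever $t<u$. This notion does not refer to any MDP. The following proposition reduces planning to bounding the length of such sequences.

**Proposition B.1.** *Let $K\in\{K_{\rm log},K_{\rm dy},K_{\rm soft}\}$ and $0<\rho\le\varepsilon$. Suppose that every failure sequence has length at most $E$, and set*

$$n_1=\Big\lceil\frac1\varepsilon\ln\frac{E+1}\varepsilon\Big\rceil,\qquad n_2=\Big\lceil\frac{8A}{\rho^2}\ln\frac{2(E+1)n_1HA}\varepsilon\Big\rceil.$$

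*Then MenuPlan is $(\delta,B)$-sound against $\Pi(K,W)$ with any misspecification $\eta\le\rho/4$. Its query cost is at most $2(E+2)n_1n_2HA$.*

The rejected hypotheses and stored records of Init form a failure sequence. Under the assumption of the proposition, Init therefore tests at most $E+1$ hypotheses on every run, and calls ApproxTD at most $(E+1)n_1H$ times. Sections B.1 and B.3 prove the proposition, and Section B.2 supplies $E$.

Fix an initial state $s_0$ and a competitor $\pi\in\Pi(K,W)$ that is $B$-boundedly $v$-linearly realizable with misspecification $\eta\le\rho/4$. Let $\xi^\circ=(\theta^\circ,w^\circ_1,\dots,w^\circ_A)$ consist of its value parameter and its weights.

### B.1 Concentration bounds

**Lemma B.2.** *With probability at least $1-\varepsilon$, the hypothesis $\xi^\circ$ belongs to $\mathrm{Sol}(X)$ throughout Init.*

*Proof.* Condition on the history before a call ApproxTD$(s,h)$. For each action, $y_a=\langle\hat\Delta_a,\bar\theta^\circ\rangle/Y$ is an average of $n_2$ independent variables in $[-1,1]$, with mean $y_a^\circ=\langle\Delta_h(s,a),\bar\theta^\circ\rangle/Y$. By Hoeffding's inequality, $|y_a-y_a^\circ|>\rho/2$ has probability at most $2e^{-n_2\rho^2/8}$. By a union bound, with probability at least $1-\varepsilon$ this happens for no call and no action.

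The distribution $p=\pi_h(\cdot|s)$ is on the menu of $\xi^\circ$ at the returned record. By (1) and realizability, $|\sum_ap_ay_a^\circ|\le2\eta/Y\le\rho/2$. On the event above, $|\sum_ap_ay_a|\le\rho$. ∎

### B.2 Length of failure sequences

**Lemma B.3 (Hermite's approximants).** *Let $m\ge3$ be odd and let $j_0=(m-1)/2$. There are real polynomials $q_0,\dots,q_m$ of degree at most $m-1$ such that:*

*(i) for all real $x$ and all $j$, we have $0\le q_j(x)\le(|x|+2m^2)^{m-1}$ and $q_{j_0}(x)\ge1$;*

*(ii) for $|x|\le m/10$, we have $\big|\sum_{j=0}^m(-1)^jq_j(x)e^{jx}\big|\le e^{-m^2}$.*

*Proof.* Let $\Gamma_0,\dots,\Gamma_m$ be independent Gamma variables with shape $m$ and scale one, so that $\mathbb Ee^{\tau\Gamma_i}=(1-\tau)^{-m}$ for $|\tau|<1$. Define

$$Z_j=\sum_{i\ne j}\frac{\Gamma_i}{i-j},\qquad c_j=\Big(\frac{j_0!\,(m-j_0)!}{j!\,(m-j)!}\Big)^m,\qquad q_j(x)=c_j\,\mathbb E\big[(x+Z_j)^{m-1}\big].$$

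Note that $0<c_j\le1$ and $c_{j_0}=1$.

(i) The exponent $m-1$ is even, so $q_j\ge0$. Jensen's inequality gives

$$q_{j_0}(x)\ge\big(\mathbb E(x+Z_{j_0})^2\big)^{(m-1)/2}\ge(\operatorname{Var}Z_{j_0})^{(m-1)/2}\ge1,$$

since $\operatorname{Var}Z_{j_0}\ge\operatorname{Var}\Gamma_{j_0+1}=m$. Next, $\mathbb E\Gamma_i^{m-1}=m(m+1)\cdots(2m-2)\le(2m)^{m-1}$. By Minkowski's inequality, the $L^{m-1}$ norm of $x+Z_j$ is at most $|x|+2m^2$. This gives the upper bound.

(ii) Let $\Omega(t)=\prod_{i=0}^m(t-i)$ and

$$I(x)=\frac1{2\pi\mathrm i}\oint_{|t|=10m}\frac{e^{xt}}{\Omega(t)^m}\,dt.$$

For $t=j+\tau$ with $0<|\tau|<1$, the integrand equals

$$\frac{e^{jx}}{\Omega'(j)^m\,\tau^m}\;e^{x\tau}\prod_{i\ne j}\Big(1-\frac\tau{i-j}\Big)^{-m}=\frac{e^{jx}}{\Omega'(j)^m\,\tau^m}\;\mathbb Ee^{\tau(x+Z_j)}.$$

Its residue at $j$ is therefore

$$\frac{e^{jx}\,\mathbb E[(x+Z_j)^{m-1}]}{(m-1)!\,\Omega'(j)^m}.$$

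We have $\Omega'(j)=(-1)^{m-j}j!\,(m-j)!$, and $m$ is odd. Summing the residues gives

$$\sum_{j=0}^m(-1)^jq_j(x)e^{jx}=-(m-1)!\,\big(j_0!\,(m-j_0)!\big)^m\,I(x).$$

The factor in front of $I(x)$ has absolute value at most $m^{m-1}m^{m^2}$. On the contour, $|\Omega(t)|\ge(9m)^{m+1}$, and $|e^{xt}|\le e^{m^2}$ when $|x|\le m/10$. The sum is thus bounded in absolute value by

$$m^{m^2+m-1}\cdot10m\cdot e^{m^2}(9m)^{-m^2-m}=10\cdot9^{-m}\,(e/9)^{m^2}\le e^{-m^2},$$

because $9>e^2$ and $9^m>10$. ∎

For the rest of this subsection, let $m\ge3$ be odd and put

$$\rho=e^{-m^2},\qquad V=2W+2m^2.$$

Define

$$Q(x,y,y')=\begin{cases}\displaystyle\sum_{j=0}^mq_j(x)\,y^{m-j}(y')^j&\text{if }K=K_{\rm log},\\[3mm]\displaystyle\prod_{j=0}^{m-1}\big(2^{-j}y+(1-2^{-j})y'\big)&\text{if }K=K_{\rm dy}.\end{cases}$$

With $y_a$ and $\ell_a$ as in (2), the *test polynomial* is

$$T(\omega,\xi)=\prod_ay_a^m\ \prod_{a\ne b}Q(\ell_a-\ell_b,\,y_a,\,y_b).$$

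The second product runs over ordered pairs. So $T$ has $A^2$ factors, each of the form $y_a^m$ or $Q(\cdot)$.

**Lemma B.4.** *For every record $\omega$ and hypothesis $\xi$:*

*(a) each factor of $T$ is at most $V^m$ in absolute value;*

*(b) if $\xi$ fails at $\omega$, each factor is at least $\varepsilon^m$ in absolute value;*

*(c) if $\xi$ is consistent with $\omega$, some factor is at most $V^me^{-m^2/10}$ in absolute value.*

*Proof.* (a) The factors $y_a^m$ and the dyadic $Q$ are at most one in absolute value. For the logistic $Q$, let $|x|\le2W$ and $|y|,|y'|\le1$. Lemma B.3(i) gives

$$|Q|\le(m+1)V^{m-1}\le V^m,\qquad|\partial Q/\partial y'|\le m(m+1)V^{m-1}\le V^m.\tag{5}$$

(b) Here $y_a<-\varepsilon$ for all $a$, which settles the factors $y_a^m$. Each linear factor of the dyadic $Q$ is a convex combination of two such numbers. In the logistic $Q$, every term is nonpositive, and the term $j_0$ has absolute value at least $\varepsilon^m$.

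(c) Let $p$ witness consistency. If $|y_b|\le4e^{-m/10}$ for some $b$, then the factor $y_b^m$ satisfies the claim, since $V\ge4$. This covers the case $p=e_b$, where $|y_b|\le\rho$.

Suppose that $p=2^{-j}e_a+(1-2^{-j})e_b$ is dyadic. If $j<m$, then $|Q(\ell_a-\ell_b,y_a,y_b)|\le\rho$. If $j\ge m$, then $|y_b|\le2(2^{-m}+\rho)\le4e^{-m/10}$.

Suppose finally that $p$ is a logistic coin on $\{a,b\}$. Both orders of the pair give the same distribution, so we may assume $x=\ell_a-\ell_b\le0$. Dividing the consistency inequality by $p_b\ge1/2$ gives

$$|y_b+e^xy_a|\le2\rho.$$

If $x<-m/10$, then $|y_b|\le e^{-m/10}+2\rho\le4e^{-m/10}$. Otherwise Lemma B.3(ii) gives

$$|Q(x,y_a,-e^xy_a)|=|y_a|^m\Big|\sum_j(-1)^jq_j(x)e^{jx}\Big|\le e^{-m^2}.$$

Both $y_b$ and $-e^xy_a$ lie in $[-1,1]$, so (5) yields

$$|Q(x,y_a,y_b)|\le e^{-m^2}+2\rho V^m\le3V^me^{-m^2}\le V^me^{-m^2/10}.\qquad∎$$

**Lemma B.5.** *Let $K$ be $K_{\rm log}$ or $K_{\rm dy}$, and suppose that*

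$$m>20A^2\ln\big(4A^2d^2V/\varepsilon\big).\tag{6}$$

*Then every failure sequence has length at most $(2Ad)^{4mA^2}$.*

*Proof.* Put $D=2mA^2$ and $L=(2Ad)^D$. For a fixed record, each $y_a$ and $\ell_a$ is affine in $\xi\in\mathbb R^{(A+1)d}$. Hence $T(\omega,\cdot)$ is a polynomial of degree at most $D$, that is, a linear functional of $(1,\xi)^{\otimes D}$. This tensor has $((A+1)d+1)^D\le L$ entries.

A prefix of a failure sequence is a failure sequence, so it suffices to rule out length $L^2+1$. Given a sequence of that length, let $M_{tu}=T(\omega_t,\xi_u)$ and $U=M\circ M^\top$. Then $\operatorname{rank}M\le L$, and so $\operatorname{rank}U\le L^2$.

By Lemma B.4(b), $U_{tt}\ge\varepsilon^D$. For $t<u$, apply parts (a) and (c) to $M_{tu}$, and part (a) to $M_{ut}$. This gives

$$|U_{tu}|=|U_{ut}|\le V^De^{-m^2/10}.$$

Condition (6) is equivalent to $L^2V^De^{-m^2/10}<\varepsilon^D$. Therefore $U$ is strictly diagonally dominant and has rank $L^2+1$, a contradiction. ∎

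### B.3 Value bound

For $\|\theta\|\le B$, let $\pi_\theta$ be the policy that calls ApproxTD afresh at every step and plays the smallest maximizer of $\langle\hat\Delta_a,\bar\theta\rangle$. Whether a hypothesis fails at a record depends on the hypothesis only through $\theta$. Let $F(\theta)$ be the probability that a failure occurs at some stage of an episode of $\pi_\theta$ from $s_0$.

**Lemma B.6.** *If $F(\theta)\le\varepsilon$, then $v_1^{\pi_\theta}(s_0)\ge\langle\phi_1(s_0),\theta\rangle-\delta/2$. Moreover, the probability that Init returns from line 4 with $F(\theta)>\varepsilon$ is at most $\varepsilon$.*

*Proof.* Let $S_h$, $A_h$ and $\hat\Delta_{h,a}$ be the states, actions and estimates in an episode of $\pi_\theta$. Since $\phi_{H+1}=0$, telescoping and the tower rule give

$$v_1^{\pi_\theta}(s_0)-\langle\phi_1(s_0),\theta\rangle=\sum_{h=1}^H\mathbb E\langle\Delta_h(S_h,A_h),\bar\theta\rangle.$$

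The action depends on the estimates, so we bound its estimation error using all actions:

$$\mathbb E\big|\langle\hat\Delta_{h,A_h}-\Delta_h(S_h,A_h),\bar\theta\rangle\big|\le\Big(\sum_a\mathbb E\langle\hat\Delta_{h,a}-\Delta_h(S_h,a),\bar\theta\rangle^2\Big)^{1/2}\le Y\sqrt{A/n_2}\le Y\varepsilon.$$

The estimate $\langle\hat\Delta_{h,A_h},\bar\theta\rangle$ is at least $-Y\varepsilon$ if there is no failure at stage $h$, and it is always at least $-Y$. The telescoping sum is therefore at least

$$-HY(2\varepsilon+F(\theta))\ge-3HY\varepsilon=-\delta/2.$$

For the second claim, condition on the history before a hypothesis is tested. If $F(\theta)>\varepsilon$, the hypothesis passes all $n_1$ episodes with probability at most $e^{-\varepsilon n_1}\le\varepsilon/(E+1)$. At most $E+1$ hypotheses are tested. ∎

*Proof of Proposition B.1.* By Lemmas B.2 and B.6, the following holds with probability at least $1-2\varepsilon$: the set $\mathrm{Sol}(X)$ always contains $\xi^\circ$, and Init returns from line 4 a parameter $\theta^+$ with $F(\theta^+)\le\varepsilon$. On this event, optimism gives

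$$v_1^{\pi_{\theta^+}}(s_0)\ge\langle\phi_1(s_0),\theta^+\rangle-\frac\delta2\ge\langle\phi_1(s_0),\theta^\circ\rangle-\frac\delta2\ge v_1^\pi(s_0)-\eta-\frac\delta2.$$

Off this event, the loss relative to $\pi$ is at most $H$. After Init, the planner follows $\pi_{\theta^+}$. Its expected loss is thus at most

$$\eta+\frac\delta2+2H\varepsilon\le\frac\delta6+\frac\delta2+\frac\delta3=\delta.$$

Init makes at most $(E+1)n_1H(An_2+1)$ queries, and the rest of the episode uses $HAn_2$. The sum is at most $2(E+2)n_1n_2HA$. ∎

### B.4 Final bound

Let $m\ge3$ be the smallest odd integer satisfying (6). Since $V\le4Wm^2$ and $1/\varepsilon\le18HB/\delta$, the right side of (6) is at most $O(A^2\log\Lambda)+40A^2\ln m$. As $A\le\Lambda$, it follows that $m=O(A^2\log\Lambda)$.

Condition (6) also implies $m>\ln(1/\varepsilon)$, so $\rho=e^{-m^2}\le\varepsilon$. By Lemma B.5, Proposition B.1 applies with $E=(2Ad)^{4mA^2}$. Both $\ln E$ and $\ln(1/\rho)$ are $O(A^4\log^2\Lambda)$. This gives the stated query cost and misspecification level. ∎

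## Appendix C. Proof of Corollary 4.2

Put $W=1+\beta Y$. Run MenuPlan with the menu $K_{\rm log}$ and the parameters of Appendix B, with two changes. Replace the logits in (2) by $\ell_a=\beta Yy_a$, and multiply $n_2$ by $\lceil W^2\rceil$.

Lemmas B.4 and B.5 use only that the logits are affine in the hypothesis and bounded by $W$, so they remain valid. Lemma B.6 is unaffected. It remains to check Lemma B.2, whose notation we reuse.

With the larger sample size, the union bound in that lemma gives $|y_a-y_a^\circ|\le\zeta:=\rho/(2W)$ for all calls and actions. Exact realizability gives

$$Yy_a^\circ=r_{sa}+P_{sa}v_{h+1}^{\pi^\beta}-v_h^{\pi^\beta}(s).$$

So $\pi^\beta$ plays action 1 with probability $p^\circ=\sigma(\beta Y(y_1^\circ-y_2^\circ))$, where $\sigma$ is the logistic function. By (1), $p^\circ y_1^\circ+(1-p^\circ)y_2^\circ=0$.

The menu contains the coin $p=\sigma(\beta Y(y_1-y_2))$. Since $\sigma$ is $\frac14$-Lipschitz, $|p-p^\circ|\le\beta Y\zeta/2$. Hence

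$$|py_1+(1-p)y_2|\le\zeta+2|p-p^\circ|\le W\zeta\le\rho.$$

The competitor's hypothesis is therefore consistent with every record, and the rest of the proof is unchanged. ∎

## Appendix D. Proof of Theorem 4.3

For an $n\times n$ matrix $M$, let $\gamma_2(M)$ be the infimum of $\max_t\|x_t\|\cdot\max_u\|x'_u\|$ over all factorizations $M_{tu}=\langle x_t,x'_u\rangle$. This is the standard factorization norm, and it is invariant under transposition. Tensoring two factorizations gives $\gamma_2(M\circ M')\le\gamma_2(M)\gamma_2(M')$. The Cauchy–Schwarz inequality for the Frobenius inner product gives $|\operatorname{tr}(\Psi M)|\le n\gamma_2(M)$ for every orthogonal projection $\Psi$.

Let $m$ be the smallest integer with $2^m>32e^{5W}/\varepsilon^2$, and put

$$L=A(d+1)^{m+1},\qquad n=2L^2,\qquad\lambda=e^{-2W}\varepsilon^2,\qquad\rho=\frac{e^{-2W}\lambda}{2n}.$$

Note that $\rho\le\varepsilon$. We show that there is no failure sequence of length $n$ for $K_{\rm soft}$. Suppose that there is one, and define

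$$G_{tu}=\frac1A\sum_ae^{\ell_a}y_a,\qquad G'_{tu}=\frac1A\sum_a\sum_{k=0}^m\frac{\ell_a^k}{k!}\,y_a,$$

where $\ell_a$ and $y_a$ are evaluated at $(\omega_t,\xi_u)$. Let $U=G\circ G^\top$ and $U'=G'\circ G'^\top$.

*The matrix $U$ is positive definite.* Failure gives $U_{tt}\ge\lambda$. For $t<u$, consistency gives $|G_{tu}|\le e^W\rho$, while $|G_{ut}|\le e^W$. So every off-diagonal entry of the symmetric matrix $U$ is at most $\lambda/(2n)$ in absolute value. By Gershgorin's theorem, all its eigenvalues are at least $\lambda/2$.

*The matrix $U'$ has low rank.* The summand of $G'$ for action $a$ is a polynomial of degree at most $m$ in $w_a$, times an affine function of $\theta$. Hence $\operatorname{rank}G'\le L$ and $\operatorname{rank}U'\le n/2$.

*The two matrices are close.* We have

$$\ell_a^k\,y_a=\langle g^{\otimes k}\otimes\hat\Delta_a,\ w_a^{\otimes k}\otimes\bar\theta\rangle/Y,\qquad\frac{\|\hat\Delta_a\|\,\|\bar\theta\|}Y\le\frac{\sqrt5\,\sqrt{1+B^2}}{2B+1}\le2.$$

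So the matrix with entries $\ell_a^ky_a$ has $\gamma_2$ norm at most $2W^k$. It follows that $\gamma_2(G)$ and $\gamma_2(G')$ are at most $2e^W$, and that

$$\gamma_2(G-G')\le2\sum_{k>m}\frac{W^k}{k!}\le2^{1-m}e^{2W}.$$

Writing $U-U'=(G-G')\circ G^\top+G'\circ(G-G')^\top$, we obtain

$$\gamma_2(U-U')\le8e^{3W}2^{-m}<\lambda/4.$$

Now let $\Psi$ be the orthogonal projection onto the kernel of $U'$, which has dimension at least $n/2$. Then

$$\frac{n\lambda}4\le\operatorname{tr}(\Psi U)=\operatorname{tr}\big(\Psi(U-U')\big)\le n\gamma_2(U-U')<\frac{n\lambda}4,$$

a contradiction.

Proposition B.1 therefore applies with $E=2L^2$. Since $m=O(W+\log(HB/\delta))$, both $E$ and $1/\rho$ are at most $A^2(d+1)^{O(W+\log(HB/\delta))}$. The theorem follows. ∎
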